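# The sum of root-leaf distance interdiction problem with cardinality constraint on undirected graphs: a constant-factor fixed-parameter approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to maximize the sum of root-leaf distances (SRD) in a network by upgrading at most $N$ edges, with the cost bounded under the weighted $l_\infty$ norm or the weighted bottleneck Hamming distance. On trees this takes linear time. We treat arbitrary undirected graphs, with arbitrary nonnegative weights and any number of leaves. A randomized algorithm with running time $f(N,\varepsilon)|I|^{O(1)}$, where $|I|$ is the input length, finds a $(7+\varepsilon)$-approximation with at most $N$ edges. It also finds a $(1+\varepsilon)$-approximation with at most $7N$ edges. Both solutions respect the cost bound, and the minimum cost problem has corresponding guarantees. Ratio $1+\varepsilon$ with $N$ edges is W[1]-hard for the parameters $N$ and $1/\varepsilon$. Any constant ratio below 2, or any constant ratio on directed graphs, would give a constant-factor fixed-parameter approximation for Densest $k$-Subgraph.

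**Keywords** Network interdiction · Upgrading edges · Cardinality constraint · Fixed-parameter approximation · Flow-augmentation

## 1 Introduction

An attacker who congests a few roads lengthens the trips between a facility and the stations that serve it. In a tree the traffic has no other route, so the damage done by different roads adds up. In a network with cycles the traffic is rerouted, and a road may be worth attacking only together with several others. We ask how well a small set of critical roads can be found in such a network.

Let $G=(V,E)$ be a connected undirected graph with a root $s$ and a set $Y\subseteq V$ of destinations. Parallel edges are allowed. We call the destinations *leaves*, although they may have any degree. Each edge has a rational weight $w(e)\ge0$, upper bound $u(e)\ge w(e)$ and cost $c(e)>0$. Given $K\ge0$ and an integer $N\ge1$, the SRD interdiction problem on graphs with cardinality constraint is

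$$
\textbf{(SDIPGC)}\qquad
\begin{aligned}
\max_{\tilde w}\quad&\sum_{t\in Y}\operatorname{dist}_{\tilde w}(s,t)\\
\text{s.t.}\quad&\|\tilde w-w\|\le K,\\
&|\{e:\tilde w(e)\ne w(e)\}|\le N,\\
&w(e)\le\tilde w(e)\le u(e),\quad e\in E.
\end{aligned}
$$

Here $\|\tilde w-w\|$ is either the weighted $l_\infty$ norm $\max_e c(e)(\tilde w(e)-w(e))$ or the weighted bottleneck Hamming distance $\max\{c(e):\tilde w(e)\neq w(e)\}$. We write $\mathrm{OPT}$ for the optimal value. The minimum cost problem **(MCSDIPGC)** minimizes $\|\tilde w-w\|$ subject to the last two constraints and to the SRD being at least a given value $D$.

Zhang et al. (2022) [2] studied SRD interdiction by upgrading edges or nodes on trees. Li et al. (2023) [1] added the cardinality constraint and solved the maximization problem on trees in linear time under both measurements. Li et al. (2024) [3] added a lower bound on the shortest root-leaf distance. Both [1] and [3] name interdiction on general graphs as a direction for further research. On general networks, Croella et al. (2026) [11] gave a mixed-integer formulation for interdicting the total distance of several pairs.

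With one leaf, the problem contains the most vital edges problem of Corley and Sha (1982) [4], which Ball et al. (1989) [5] proved NP-hard. Khachiyan et al. (2008) [6] proved NP-hardness of ratios below 2. Lee (2017) [7] extended this to every constant ratio, even with a constant factor more edges, assuming the Unique Games Conjecture (UGC). A proof of that conjecture has been announced in [8]. Golovach and Thilikos (2011) [9] showed that the exact problem is W[1]-hard for the parameter $N$; see also Bazgan et al. (2019) [10].

Thus neither approximation nor a small $N$ suffices alone. We show that the two together suffice, for any number of leaves. An algorithm is *fixed-parameter* (FPT) if its running time is a computable function of the parameters times a fixed polynomial in $|I|$. Our main result, Theorem 1, is a randomized FPT algorithm for the parameters $N$ and $1/\varepsilon$. It returns seven feasible solutions $w_1,\dots,w_7$ such that, with probability at least $2/3$,

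$$
\sum_{t\in Y}\ \max_{1\le i\le7}\operatorname{dist}_{w_i}(s,t)\ \ge\ (1-\varepsilon)\,\mathrm{OPT}.
$$

The best of the seven has value at least $(1-\varepsilon)\mathrm{OPT}/7$. Their edgewise maximum upgrades at most $7N$ edges and has value at least $(1-\varepsilon)\mathrm{OPT}$. We know of no earlier FPT algorithm with a constant ratio for an unbounded number of leaves. Table 1 compares the results. There "D$k$S-hard" means that such an algorithm would give a constant-factor FPT approximation for Densest $k$-Subgraph.

**Table 1** Earlier results and the results of this paper

| Graph | Leaves | Time | Result | Ref. |
|---|---|---|---|---|
| Tree | any | linear | exact | [1] |
| Undirected | one | polynomial | constant ratio is NP-hard under UGC | [7] |
| Undirected | one | FPT | exact solution is W[1]-hard | [9] |
| Undirected | any | randomized FPT | ratio $7+\varepsilon$ with $N$ edges | Cor. 1 |
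| Undirected | any | randomized FPT | ratio $1+\varepsilon$ with $7N$ edges | Cor. 1 |
| Undirected | any | FPT in $N,1/\varepsilon$ | ratio $1+\varepsilon$ with $N$ edges is W[1]-hard | Thm. 2 |
| Undirected | any | FPT | constant ratio below 2 is D$k$S-hard | Thm. 3 |
| Directed | any | FPT | constant ratio is D$k$S-hard | Thm. 3 |

The proof has three steps.

1. We restrict the upgradable edges at random, so that distances can be rounded to boundedly many values. Prescribed rounded distances can then be enforced by flow-augmentation [12]. The restriction uses the random centers of Calinescu et al. [15] at a scale where balls grow slowly, as in Mendel and Naor [16].
2. We split an optimal solution into groups of leaves. Each group keeps almost a third of its distances using only nearby edges, and each edge serves at most two groups. From one leaf of a group we can sample the whole group. This uses fault-tolerant reachability [13] and isolation in the manner of [21]. Sampling terminals through a VC-dimension bound is an idea from separator problems [18].
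3. A greedy procedure either reveals a leaf of a group or finds many substitutes for that group. A related alternative appears for coverage problems in [17].

Section 2 solves the sub-problem with prescribed distances. Section 3 solves (SDIPGC) and (MCSDIPGC) approximately. Section 4 proves the lower bounds, and Section 5 lists open questions.

## 2 Solve the sub-problem with prescribed distances

### 2.1 Preliminaries

As in [1], let $\bar w(e)$ be the largest weight that the cost bound allows. Under the $l_\infty$ norm, $\bar w(e)=\min\{u(e),w(e)+K/c(e)\}$. Under the bottleneck Hamming distance, $\bar w(e)=u(e)$ if $c(e)\le K$, and $\bar w(e)=w(e)$ otherwise. Distances are monotone in the weights, so it suffices to choose at most $N$ edges and raise them to $\bar w$. After scaling, $w$ and $\bar w$ are integral. We assume $\mathrm{OPT}\ge1$, since otherwise every solution is optimal.

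Replace each edge $e=ab$ by three edges, using a new vertex $v_e$:

- an edge $ab$ of length $\bar w(e)$;
- an edge $v_eb$ of length $w(e)$;
- an edge $av_e$ of length $0$, called a *switch*.

Upgrading $e$ has the same effect on the original vertices as deleting its switch. In Sections 2 and 3, $G=(V,E)$ denotes the new graph and $n=|V|$.

For a set $X$ of switches, let $Z(X)$ be the set of their ends, and let $d_X$ be the distance in the connected graph $G-X$. Put $d=d_\emptyset$ and

$$\Phi(X)=\sum_{t\in Y}d_X(s,t),\qquad\text{so that}\qquad \mathrm{OPT}=\max_{|X|\le N}\Phi(X).$$

The letter $f$ denotes a computable function that may change between occurrences. We use three known results.

**Lemma 1** (Kim et al. [12, Theorem 1.4]). *Consider a directed multigraph with nodes $o,z$ and disjoint arc sets called bundles, each of size at most $b$. Call an arc fixed if it lies in no bundle. Suppose that for any two arcs of one bundle, a path of fixed arcs, possibly of length zero, leads from an end of one of them to an end of the other. Then in time $f(k,b)$ times a polynomial, one can find at most $k$ bundles whose removal makes $z$ unreachable from $o$, or report that none exist.*

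This is a special case of Bundled Cut with pairwise linked deletable edges. To obtain a solution from the decision algorithm, go through the bundles and make each one fixed if the answer stays positive. The remaining bundles form a solution.

**Lemma 2** (Baswana et al. [13]). *Given a digraph, nodes $o,z$ and an integer $\kappa$, one can compute, in time $2^\kappa$ times a polynomial, at most $2^\kappa$ arcs entering $z$ with the following property. If $z$ is reachable from $o$ after the removal of at most $\kappa$ arcs, then it is reachable by a surviving path that ends with one of the computed arcs.*

Parallel arcs can be subdivided before this lemma is applied.

**Lemma 3** (Haussler and Welzl [14]). *There is a computable function $m(\delta,\alpha)$ with the following property. Consider a family of subsets of a finite set $T$ with VC-dimension at most $\delta$. With probability at least $1/2$, a sequence of $m(\delta,\alpha)$ independent uniform samples from $T$ meets every member of size more than $\alpha|T|$.*

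Such a sequence is called an *$\alpha$-net*.

### 2.2 An FPT algorithm for prescribed rounded distances

Fix a set $C$ of switches and a finite set $\Gamma$ of nonnegative rationals containing $0$. Let $\lfloor x\rfloor_\Gamma$ be the largest element of $\Gamma$ not exceeding $x$. For $X\subseteq C$, put $\ell_X(a,b)=0$ if $a$ and $b$ are the ends of a switch in $C\setminus X$. Otherwise put $\ell_X(a,b)=d_C(a,b)$. Note that $\ell_X\ge d_X$.

**Definition 1.** A *route* from $x$ to $y$ is a sequence $x=x_0,x_1,\dots,x_r=y$ with $r\ge1$ and $x_1,\dots,x_{r-1}\in Z(C)$. Its values are

$$\gamma_0=0,\qquad \gamma_i=\lfloor\gamma_{i-1}+\ell_X(x_{i-1},x_i)\rfloor_\Gamma .$$

The *rounded distance* $\hat d_X(x,y)\in\Gamma$ is the least final value of a route from $x$ to $y$.

Cutting a shortest path of $G-X$ at the switches of $C$ gives a route. Hence

$$\hat d_X(x,y)\le d_X(x,y).\tag{1}$$

Put $\kappa=2N|\Gamma|$ and $R_X(x)=\{(y,\gamma)\in Y\times\Gamma:\hat d_X(x,y)\le\gamma\}$.

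**Lemma 4.** *Let $x\in V$ and $S\subseteq Y\times\Gamma$. The computations below take time $f(\kappa)|I|^{O(1)}$.*

*(a) One can compute $S^*\subseteq S$ with $|S^*|\le2^\kappa$ such that, for all $X\subseteq C$ with $|X|\le N$, if $R_X(x)$ meets $S$ then it meets $S^*$.*

*(b) The family $\{R_X(x):X\subseteq C,\ |X|\le N\}$ has VC-dimension at most $2^\kappa$.*

*(c) Given $k\le N$, one can find $X\subseteq C$ with $|X|\le k$ and $R_X(x)\cap S=\emptyset$, if such a set exists.*

*Proof.* Build a digraph with a source $o$, nodes $(a,\gamma)$ for $a\in Z(C)$, and separate nodes $[y,\gamma]$ for $y\in Y$, where $\gamma\in\Gamma$. Its fixed arcs are

$$
\begin{aligned}
o&\to(b,\gamma')&&\text{if }\gamma'\ge\lfloor d_C(x,b)\rfloor_\Gamma,\\
(a,\gamma)&\to(b,\gamma')&&\text{if }\gamma'\ge\lfloor\gamma+d_C(a,b)\rfloor_\Gamma,
\end{aligned}
$$

together with the arcs given by the same two rules with a head $[b,\gamma']$, $b\in Y$. Each switch $ab\in C$ has a bundle consisting of the $2|\Gamma|$ arcs $(a,\gamma)\to(b,\gamma)$ and $(b,\gamma)\to(a,\gamma)$.

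After the bundles of $X$ are removed, $[y,\gamma]$ is reachable from $o$ exactly when $(y,\gamma)\in R_X(x)$. Indeed, rounding is monotone, so a path gives a route whose values are at most the labels on the path. Conversely, a route gives a path, after we repeat $x$ or $y$ if the first or last step crosses a switch.

Add a sink $z$ and a fixed arc $[y,\gamma]\to z$ for each $(y,\gamma)\in S$. At most $\kappa$ arcs are removed, so Lemma 2 gives (a).

If $S$ is shattered, each of its elements is the only element of some $R_X(x)\cap S$. Then $S^*=S$, which gives (b).

Any two arcs in the bundle of $ab$ have ends $(a,\gamma)$ and $(a,\gamma')$ with $\gamma\le\gamma'$. These nodes are equal or joined by a fixed arc. So Lemma 1 gives (c). $\square$

### 2.3 Choose the switches so that rounding is accurate

A route may have many steps, and its rounding errors may add up. We prevent this by keeping only switches that lie in small clusters far from each other. For $0<\eta<1$, call $(C,\Gamma)$ *accurate at $L$* if

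$$\hat d_X(x,y)\ge\min\{d_X(x,y),L\}-\eta L\tag{2}$$

for all $x,y\in V$ and all $X\subseteq C$ with $|X|\le N$.

**Lemma 5.** *Given $L_1,\dots,L_q>0$, one can draw in time $f(N,q,\eta)|I|^{O(1)}$ a pair $(C,\Gamma)$ with the following properties. Always, $|\Gamma|\le f(N,q,\eta)$ and the pair is accurate at every $L_i$. Each fixed set $X$ of at most $N$ switches satisfies $X\subseteq C$ with probability at least $1/(f(N,q)\,n)$.*

*Proof.* Put $M=\lceil10N/\eta\rceil$ and $J=N^2+qN$. Let $B(v,r)$ denote a closed ball for $d$. The two ends of a switch $e$ are at distance $0$, so $B(e,r)$ and distances between switches are well defined.

Do the following independently for each $L$ in the list. Put $\delta_j=L/(8M)^j$. Choose $j\in\{1,\dots,J\}$ uniformly, and let $\delta=\delta_j$ and $\Delta=M\delta$. Order $V$ uniformly at random. Call $v$ a *center* if it comes first in $B(v,\Delta)$. Distinct centers are then more than $\Delta$ apart. Let $C_L$ be the set of switches within distance $\delta$ of a center, and let $\Gamma_L=\{0,\delta,2\delta,\dots,L\}$.

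Return $C=\bigcap_LC_L$ and $\Gamma=\bigcup_L\Gamma_L$. The bound on $|\Gamma|$ is clear.

**(1) We prove accuracy at $L$.** We may assume $x\ne y$ and $\hat d_X(x,y)<L$. Take an optimal route. Its values are nondecreasing, so they are all below $L$. Let $\lambda_i$ be $\ell_X(x_{i-1},x_i)$ rounded down to a multiple of $\delta$.

We claim that $\lambda_1+\dots+\lambda_i\le\gamma_i$. By induction, this sum is at most $\gamma_{i-1}+\ell_X(x_{i-1},x_i)$. The latter is below $L$, because $L\in\Gamma$ and $\gamma_i<L$. So the sum belongs to $\Gamma_L$, and the claim follows. In particular, $\sum_i\lambda_i\le\hat d_X(x,y)$.

For each inner vertex $x_i$, follow a shortest path of $G$ to a center within distance $\delta$. Let $p_i$ be the first vertex of this path in $Z(X)$, or the center if there is no such vertex. Then $d_X(x_i,p_i)\le\delta$. With $p_0=x$ and $p_r=y$, we get

$$d_X(p_{i-1},p_i)\le\lambda_i+3\delta .$$

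Erase loops from the sequence $p_0,\dots,p_r$. At most $4N+2\le6N$ of the remaining steps have an end in $Z(X)\cup\{x,y\}$. Every other remaining step joins two distinct centers, and so has $\lambda_i\ge(M-3)\delta$. Summing over the remaining steps gives

$$d_X(x,y)\le\hat d_X(x,y)+\frac{3L}{M-3}+18N\delta\le\hat d_X(x,y)+\frac{7NL}{M}.$$

This proves (2).

**(2) We bound the probability that $X\subseteq C_L$.** The intervals $(\delta_j/2,\delta_{j-1}/2]$ are disjoint. So for at least $qN$ indices $j$, the interval contains no distance between two switches of $X$. The numbers

$$g_j=\prod_{e\in X}\frac{|B(e,\delta_{j-1}/2)|}{|B(e,\delta_j/2)|}$$

are at least $1$ and have product at most $n^N$. Hence one of these indices has $g_j\le n^{1/q}$. Suppose that it is chosen, which has probability $1/J$.

Since $\delta_{j-1}/2=4\Delta$, any two switches of $X$ are at distance at most $\delta/2$ or more than $4\Delta$. The first alternative is therefore an equivalence relation. Take one representative $e$ from each class. Their balls $B(e,2\Delta)$ are disjoint.

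Suppose the first vertex of $B(e,2\Delta)$ lies in $B(e,\delta/2)$. Then this vertex is a center, and the class of $e$ lies in $C_L$. These events are independent for different representatives, so all of them occur with probability at least $1/g_j\ge n^{-1/q}$.

Multiplying over the $q$ values of $L$ gives probability at least $J^{-q}/n$. $\square$

## 3 Solve the problems (SDIPGC) and (MCSDIPGC)

Let $\varepsilon\in(0,1)$ be rational, and put

$$\alpha=\frac\varepsilon{17},\quad \eta=\frac\alpha4,\quad \rho=\frac{1-\alpha}3,\quad q=2N\left\lceil\log_2\frac8\alpha\right\rceil,\quad \theta=4^Nq,\quad \beta=\frac\alpha\theta .$$

A number is *noticeable* if it is at least $1/f(N,\varepsilon)$.

For the analysis, fix an optimal set $X^*$. Put $Z=Z(X^*)$ and $\pi(v)=d_{X^*}(s,v)$. For $T\subseteq Y$, write $\pi(T)=\sum_{t\in T}\pi(t)$.

### 3.1 The structure of an optimal solution

Call a leaf $t$ *affected* if $d(s,t)<(1-\alpha)\pi(t)$. For an affected leaf, let its *scale* $L(t)$ be the power of two with $L(t)/2<\pi(t)\le L(t)$. Also let

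$$Z_t=\{z\in Z:d_{X^*}(t,z)<\rho\,\pi(t)\},$$

and let $X_t$ be the set of switches of $X^*$ with an end in $Z_t$.

**Definition 2.** A *type* is a class of affected leaves with the same pair $(L(t),Z_t)$. A type $T$ is *heavy* if $\pi(T)\ge\beta\,\mathrm{OPT}$, and *free* if its set $Z_t$ is empty. Two heavy types are *adjacent* if their sets $Z_t$ intersect. A *group* is the union of the types in one connected component of this relation on the heavy types that are not free.

For a group $g$, put $X_g=\bigcup_{t\in g}X_t$ and $k_g=|X_g|$. Note that $1\le k_g\le N$, and that every type in a group is adjacent to itself.

**Lemma 6.**

*(a) There are at most $q$ scales and at most $\theta$ types. The types that are not heavy contribute at most $\alpha\,\mathrm{OPT}$ to $\pi(Y)$.*

*(b) Every affected leaf satisfies $d_{X_t}(s,t)\ge\rho\,\pi(t)$.*

*(c) There are at most $2N$ groups, and $\sum_gk_g\le2N$.*

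*(d) If $t$ and $t'$ lie in adjacent types, then $\pi(t')\le2\pi(t)$ and $d_{X^*}(t,t')\le(1-\alpha)\pi(t)$.*

*Proof.* (a) A shortest path of $G$ from an affected leaf $t$ to $s$ uses a switch of $X^*$. Its first vertex $z$ in $Z$ satisfies $d_{X^*}(t,z)<(1-\alpha)\pi(t)$. By the triangle inequality, $\pi(z)/2\le\pi(t)\le\pi(z)/\alpha$. So each of the at most $2N$ vertices $z$ accounts for at most $\log_2(8/\alpha)$ scales. There are at most $4^N$ choices of $Z_t$. Finally, $\theta\beta=\alpha$.

(b) Suppose a path from $t$ to $s$ is shorter than $\rho\,\pi(t)$. It must use a switch of $X^*$. The first such switch is entered at a vertex of $Z_t$, so it belongs to $X_t$.

(c) Each vertex of $Z$ occurs in the sets $Z_t$ of at most one group. Each group uses at least one such vertex, and each switch has two ends.

(d) Take $z\in Z_t\cap Z_{t'}$. Then $(1-\rho)\pi(t')\le\pi(z)\le(1+\rho)\pi(t)$. Since $\rho\le1/3$, this gives $\pi(t')\le2\pi(t)$. Hence $d_{X^*}(t,t')\le\rho\,\pi(t)+\rho\,\pi(t')\le3\rho\,\pi(t)$. $\square$

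### 3.2 Solve a group from one of its leaves

A *setting* $(\Lambda,L_1,\dots,L_q,C,\Gamma)$ is drawn as follows.

1. Choose $\Lambda$ uniformly among the powers of two from $1$ to $2|Y|\sum_e\bar w(e)$.
2. Choose $L_1,\dots,L_q$ independently and uniformly from $\{\Lambda/2^i:0\le i\le\log_2(2n/\beta)\}$.
3. Draw $(C,\Gamma)$ by Lemma 5.

The setting is *good* if $\mathrm{OPT}\le\Lambda<2\,\mathrm{OPT}$, the list contains the scale of every heavy type, and $X^*\subseteq C$.

**Lemma 7.** *A setting is good with probability at least $1/(f(N,\varepsilon)|I|^{O(1)})$.*

*Proof.* There are $|I|^{O(1)}$ choices of $\Lambda$. Suppose the right one is made. The scale of a heavy type is a power of two between $\beta\,\mathrm{OPT}/n$ and $\Lambda$, so it can be chosen in step 2. By Lemma 6(a), all these scales are chosen with probability at least $(\log_2(4n/\beta))^{-q}$. This is at least $1/(f(N,\varepsilon)\,n)$. Now apply Lemma 5. $\square$

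For the rest of this subsection, fix a good setting. Note that $|\Gamma|$ and $\kappa$ are at most $f(N,\varepsilon)$.

**Definition 3.** A random leaf $\tau$ *covers* a heavy type $T$ if there is a noticeable $p_0$ such that $\Pr[\tau=t]\ge p_0\,\pi(t)/\mathrm{OPT}$ for all $t\in T$.

The values of $\pi$ within a type differ by a factor of at most two. So covering implies

$$\Pr[\tau\in T]\ge p_0\beta\qquad\text{and}\qquad\Pr[\tau=t]\ge\frac{p_0\beta}{2|T|}\quad(t\in T).\tag{3}$$

The following two procedures return a leaf. Neither uses $X^*$.

**Step$(t)$.** Choose $L$ from the list and $\gamma\in\Gamma$ uniformly. For each $y\in Y$ independently, put $(y,\gamma)$ into $S$ with probability $p=\eta L/(2\Lambda)$. Compute $S^*$ by Lemma 4(a) with $x=t$. Return the leaf of a uniform element of $S^*$, or $t$ if $S^*$ is empty.

**Draw$(t_1,\dots,t_j)$**, for $j\le2N+1$. Choose $i\in\{0,\dots,j\}$ uniformly. If $i=0$, return a leaf $t$ with probability proportional to $d(s,t)$. Otherwise choose $r\in\{1,\dots,\theta\}$ uniformly, apply Step $r$ times starting from $t_i$, and return the result.

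Here and below, a choice proportional to weights that are all zero returns an arbitrary leaf.

**Lemma 8.** *Draw$(t_1,\dots,t_j)$ covers every free heavy type, and every type of a group that contains some $t_i$.*

*Proof.* In a free type, $d(s,t)\ge\rho\,\pi(t)$ by Lemma 6(b). Since $\Phi(\emptyset)\le\mathrm{OPT}$, the choice $i=0$ covers such a type.

Next let $t$ and $t'$ lie in adjacent types. With probability at least $1/(q|\Gamma|)$, Step$(t)$ chooses $L=L(t)$ and $\gamma=\lfloor(1-\alpha)\pi(t)\rfloor_\Gamma$. Suppose it does, and put

$$Y_t=\{y\in Y:\hat d_{X^*}(t,y)\le\gamma\}.$$

By (1) and Lemma 6(d), $t'\in Y_t$.

The set $Y_t$ is small. For $y\in Y_t$, inequality (2) and $\alpha\pi(t)>2\eta L$ give

$$\min\{d_{X^*}(t,y),L\}\le(1-\alpha)\pi(t)+\eta L<\pi(t)-\eta L .$$

The right side is less than $L$, so $d_{X^*}(t,y)<\pi(t)-\eta L$. Thus $\pi(y)>\eta L$. Since $\pi(Y)=\mathrm{OPT}\le\Lambda$, we obtain $|Y_t|\le\Lambda/(\eta L)=1/(2p)$.

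Therefore $t'$ is the only sampled leaf of $Y_t$ with probability at least $p(1-p|Y_t|)\ge p/2$. In that case $R_{X^*}(t)\cap S=\{(t',\gamma)\}$, so $(t',\gamma)\in S^*$. Using $L\ge\pi(t')/2$ and $\Lambda<2\,\mathrm{OPT}$, we get

$$\Pr[\mathrm{Step}(t)=t']\ge p_1\frac{\pi(t')}{\mathrm{OPT}},\qquad p_1=\frac{\eta}{16\,q\,|\Gamma|\,2^\kappa}.$$

So Step$(t)$ covers every type adjacent to the type of $t$.

Finally, any type $T$ in the group of $t_i$ is reached from the type of $t_i$ by $r$ adjacencies, for some $1\le r\le\theta$. By (3), each of the first $r-1$ steps enters the next type with probability at least $p_1\beta$. The last step covers $T$. The choices of $i$ and $r$ also have noticeable probability. $\square$

Let $m=m(2^\kappa,\alpha)$ be as in Lemma 3. The next procedure turns a random leaf $\tau$ into a solution.

**Solve$(\tau,k)$.** Draw $m\theta$ independent copies of $\tau$. Give each a uniform label from $\Gamma\cup\{\bot\}$. Let $S$ be the set of resulting pairs whose label is not $\bot$. Return the set found by Lemma 4(c) for $x=s$, or $\emptyset$ if there is none.

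**Lemma 9.** *Let $X\subseteq X^*$ with $|X|\le k\le N$, and let $\mathcal T$ be a family of heavy types covered by $\tau$. Solve$(\tau,k)$ always returns a set $A$ with $|A|\le k$. With noticeable probability,*

$$\sum_{t\in T}d_A(s,t)\ge\sum_{t\in T}d_X(s,t)-3\alpha\,\pi(T)\qquad\text{for all }T\in\mathcal T.$$

*Proof.* Let $\gamma(t)$ be the predecessor of $\hat d_X(s,t)$ in $\Gamma$, or $\bot$ if $\hat d_X(s,t)=0$. Say that a set $A\subseteq C$ with $|A|\le N$ *fails* at $t$ if $\hat d_A(s,t)<\hat d_X(s,t)$. This happens exactly when $(t,\gamma(t))\in R_A(s)$. By Lemma 4(b), the failure sets of all such $A$ within a type have VC-dimension at most $2^\kappa$.

Assign a separate block of $m$ draws to each $T\in\mathcal T$. By Lemma 3, at least half of the sequences in $T^m$ are $\alpha$-nets for the failure sets. By (3), the block is such a net with probability at least $\frac12(p_0\beta/2)^m$. So the following three events occur together with noticeable probability:

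- every block is an $\alpha$-net in its type;
- every leaf $t$ in a block receives the label $\gamma(t)$;
- every other draw receives the label $\bot$.

Then $R_X(s)\cap S=\emptyset$, so Lemma 4(c) finds a set $A$. This set fails at no leaf of any block. Hence it fails at no more than $\alpha|T|$ leaves of each $T\in\mathcal T$.

Let $L$ be the scale of $T$. Each $t\in T$ has $d_X(s,t)\le\pi(t)\le L$. If $A$ does not fail at $t$, then (1) and (2) give

$$d_A(s,t)\ge\hat d_A(s,t)\ge\hat d_X(s,t)\ge d_X(s,t)-\eta L.$$

The total loss on $T$ is therefore at most $(\alpha+\eta)L|T|\le2(\alpha+\eta)\pi(T)\le3\alpha\,\pi(T)$. $\square$

### 3.3 An $f(N,\varepsilon)|I|^{O(1)}$ time algorithm for the problem (SDIPGC)

Guessing one leaf in every group would take $n^{O(N)}$ trials. Algorithm 1 avoids this. For a set $A$ of switches, put

$$U(A)=\{(t,x):t\in Y,\ x\in\mathbb Z,\ 1\le x\le d_A(s,t)\}.$$

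Then $|U(A)|=\Phi(A)$ and $U(A\cup A')\supseteq U(A)\cup U(A')$. Also $|\bigcup_iU(A_i)|=\sum_{t\in Y}\max_id_{A_i}(s,t)$, which is computed by shortest paths. Let $h=\lceil7/(\alpha\beta)\rceil$.

**Algorithm 1** (one trial)

*Input:* an instance of (SDIPGC) and $\varepsilon$. *Output:* sets $X_1,\dots,X_7$, each of size at most $N$.

1. Draw a setting.
2. For each $k\in\{1,\dots,N\}$ and $t\in Y$, call Solve$(\mathrm{Draw}(t),k)$. Let $\mathcal A_k$ be the list of outputs for $k$.
3. For each $k$, choose $A_{k,1},\dots,A_{k,h}\in\mathcal A_k$ in turn, with repetitions allowed. Each choice maximizes the size of $V_{k,j}=U(A_{k,j})\setminus\bigcup_{i<j}U(A_{k,i})$. Put $F_k(t)=\max_jd_{A_{k,j}}(s,t)$.
4. Draw $t_1,\dots,t_{2N}$ independently. For each, choose $k$ uniformly and then choose a leaf with probability proportional to $F_k$. Draw $t_{2N+1}$ uniformly from $Y$.
5. Put $X_1=\mathrm{Solve}(\mathrm{Draw}(t_1,\dots,t_{2N+1}),N)$.
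6. For $i=2,\dots,7$, let $X_i$ be the union of a uniformly random subfamily of the $Nh$ sets $A_{k,j}$. Replace $X_i$ by $\emptyset$ if $|X_i|>N$.

**Theorem 1.** *For (SDIPGC) on undirected graphs, under either measurement, there is a randomized algorithm with running time $f(N,\varepsilon)|I|^{O(1)}$ that returns sets $X_1,\dots,X_7$ of size at most $N$ each. With probability at least $2/3$,*

$$\sum_{t\in Y}\max_{1\le i\le7}d_{X_i}(s,t)\ge(1-\varepsilon)\,\mathrm{OPT}.\tag{4}$$

*The exponent of $|I|$ depends on neither $N$ nor $\varepsilon$.*

*Proof.* One trial takes time $f(N,\varepsilon)|I|^{O(1)}$. We show that it achieves (4) with probability at least $1/(f(N,\varepsilon)|I|^{O(1)})$. Repeating it and keeping the best outcome then proves the theorem. By Lemma 7 we may condition on a good setting.

**(1) The lists contain a solution for every group.** Fix one leaf in each group $g$, and consider the call in line 2 for this leaf and $k=k_g$. Apply Lemmas 8 and 9 with $X=X_g$, and then Lemma 6(b). With noticeable probability, the output $A_g\in\mathcal A_{k_g}$ satisfies

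$$\sum_{t\in g}d_{A_g}(s,t)\ge(\rho-3\alpha)\,\pi(g).\tag{5}$$

There are at most $2N$ such calls, and they are independent. So (5) holds for all groups with noticeable probability. Fix an outcome of lines 1–3 for which it does.

**(2) Every group can be sampled or has many substitutes.** Call a group $g$ *visible* if $\sum_{t\in g}F_{k_g}(t)\ge\alpha\,\pi(g)$, and *hidden* otherwise.

We have $\sum_{t\in Y}F_k(t)\le h\,\mathrm{OPT}$ and $\pi(g)\ge\beta\,\mathrm{OPT}$. So each of $t_1,\dots,t_{2N}$ lies in a given visible group with probability at least $\alpha\beta/(Nh)$.

If $g$ is hidden, then $A_g$ was available at every greedy choice for $k_g$. By (5), for every $j\le h$,

$$|V_{k_g,j}|\ge\sum_{t\in g}\bigl(d_{A_g}(s,t)-F_{k_g}(t)\bigr)\ge(\rho-4\alpha)\,\pi(g).\tag{6}$$

Order the hidden groups arbitrarily. Let $\mathcal P$ be the longest initial segment with $\sum_{g\in\mathcal P}k_g\le N$. Let $g_0$ be the next group, if there is one, and let $\mathcal Q$ contain the groups after $g_0$. By Lemma 6(c), $\sum_{g\in\mathcal Q}k_g\le N$ as well.

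**(3) The set $X_1$ serves almost everything outside $\mathcal P\cup\mathcal Q$.** Let $Y_1$ consist of the unaffected leaves, the free heavy types, the visible groups and $g_0$.

With probability at least $1/(f(N,\varepsilon)\,n)$, line 4 selects a leaf in every visible group and in $g_0$. Here $t_{2N+1}$ is used for $g_0$. Suppose this happens, and apply Lemmas 8 and 9 with $X=X^*$. Unaffected leaves always have $d_{X_1}(s,t)\ge(1-\alpha)\pi(t)$. So with noticeable probability,

$$|U(X_1)|\ge(1-3\alpha)\,\pi(Y_1).\tag{7}$$

Put $v=\sum_{g\in\mathcal P\cup\mathcal Q}\pi(g)$. By Lemma 6(a), $\pi(Y_1)+v\ge(1-\alpha)\mathrm{OPT}$.

**(4) Three substitutes make up for each remaining group.** We construct one successful outcome of line 6. Start with $X_2=\dots=X_7=\emptyset$. Process all pairs $(g,i)$ in

$$\mathcal P\times\{2,3,4\}\quad\text{and}\quad\mathcal Q\times\{5,6,7\}.$$

For each pair, add one set $A_{k_g,j}$ to $X_i$, with $j$ chosen as follows.

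All seven sets have size at most $N$ throughout. So the current union $W=\bigcup_iU(X_i)$ has at most $7\,\mathrm{OPT}$ elements. The $h$ sets $V_{k_g,j}$ are disjoint, so one of them meets $W$ in at most $7\,\mathrm{OPT}/h\le\alpha\,\pi(g)$ elements. Choose this $j$. By (6), $W$ grows by at least $(\rho-5\alpha)\pi(g)$.

Since $3(\rho-5\alpha)=1-16\alpha$, inequality (7) shows that at the end

$$|W|\ge(1-3\alpha)\pi(Y_1)+(1-16\alpha)v\ge(1-16\alpha)(1-\alpha)\mathrm{OPT}\ge(1-\varepsilon)\mathrm{OPT}.$$

This is (4). Line 6 produces these six sets with probability at least $2^{-6Nh}$, which is noticeable. Multiplying the conditional probabilities completes the proof. $\square$

**Corollary 1.** *Let $\mu\in\{1,\dots,7\}$. On undirected graphs, a randomized algorithm with running time $f(N,\varepsilon)|I|^{O(1)}$ finds an upgrade of at most $\mu N$ edges and cost at most $K$. With probability at least $2/3$, its SRD is at least $\frac\mu7(1-\varepsilon)\mathrm{OPT}$.*

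*Proof.* Choose $\mu$ of the seven sets at random. Each element of $\bigcup_iU(X_i)$ is retained with probability at least $\mu/7$. So the best union of $\mu$ sets has the stated value. No edge is raised above $\bar w$, so the cost is at most $K$. $\square$

After rescaling $\varepsilon$, the cases $\mu=1$ and $\mu=7$ give the two guarantees in Table 1.

### 3.4 An algorithm for the problem (MCSDIPGC)

**Corollary 2.** *Let $\mu\in\{1,\dots,7\}$, and let a feasible undirected instance of (MCSDIPGC) have optimal cost $K^*$. In time $f(N,\varepsilon)|I|^{O(1)}$ one can find, with probability at least $2/3$, an upgrade of at most $\mu N$ edges with cost at most $K^*$ and SRD at least $\frac\mu7(1-\varepsilon)D$.*

*Proof.* Let $D_0$ be the initial SRD. If $D\le D_0$, return $w$. Otherwise apply Corollary 1 with $\varepsilon'=\varepsilon/2$ to each $K$ in a list given below. Repeat the calls so that all succeed with probability at least $2/3$. Keep the solution for the least $K$ that reaches $\frac\mu7(1-\varepsilon')D$. Every $K\ge K^*$ reaches this value.

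Under the bottleneck Hamming distance, list the values $c(e)$. One of them is $K^*$.

Under the $l_\infty$ norm, an optimal solution raises each distance by at most $NK^*/\min_ec(e)$. Hence

$$\frac{(D-D_0)\min_ec(e)}{N|Y|}\le K^*\le\max_ec(e)(u(e)-w(e)).$$

List a geometric sequence of ratio $1+\varepsilon'$ that spans this range. The solution kept has cost at most $(1+\varepsilon')K^*$. Divide all its increments by $1+\varepsilon'$. The cost is then at most $K^*$, and the SRD falls by a factor of at most $1+\varepsilon'$. Finally, $(1-\varepsilon')/(1+\varepsilon')\ge1-\varepsilon$. $\square$

## 4 Lower bounds for the problem (SDIPGC)

We return to the original formulation, and write $\Phi(X)$ for the SRD after the edges of $X$ are upgraded. Given a simple graph $G_0=(V_0,E_0)$ and positive integers $a,b$, build the following instance. It has a root $s$, a *hub* for each vertex of $G_0$, and a leaf $t_e$ for each $e\in E_0$.

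- Each leaf is joined to $s$ by $a$ parallel edges with $w=0$ and $u=2$.
- Each hub is joined to $s$ by $b$ parallel edges with $w=0$ and $u=2$.
- The leaf $t_e$ is joined to the two ends of $e$ by edges with $w=u=1$.

Put $c\equiv1$ and $K=2$, so that $\bar w=u$ under both measurements.

Call a leaf or hub *closed* if all its edges to $s$ are upgraded. A leaf that is not closed has distance $0$. A closed leaf has distance $2$ if both its hubs are closed, and distance $1$ otherwise. Thus

$$\Phi(X)=\#\{\text{closed leaves}\}+\#\{\text{closed leaves with two closed hubs}\}.\tag{8}$$

**Theorem 2.** *Suppose an algorithm for (SDIPGC) on undirected graphs finds a feasible solution of value at least $(1-\varepsilon)\mathrm{OPT}$ in time $f(N,\varepsilon)|I|^{O(1)}$. Then the W[1]-complete problem $k$-Clique [20] has an FPT algorithm, which is randomized if the given algorithm is.*

*Proof.* For $k\ge2$, put $h=\binom k2$, $a=k+1$, $b=1$ and $N=ah+k$. At most $h$ leaves can be closed. If exactly $h$ are closed, then at most $k$ hubs are closed. By (8), $\mathrm{OPT}=2h$ if $G_0$ has a $k$-clique, and $\mathrm{OPT}\le2h-1$ otherwise. Take $\varepsilon=1/(4h)$. $\square$

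Densest $k$-Subgraph asks for $k$ vertices that span the most edges. It has no constant-factor FPT approximation under the Strongish Planted Clique Hypothesis [19].

**Theorem 3.** *Each of the following gives a constant-factor FPT approximation for Densest $k$-Subgraph, which is randomized if the given algorithm is.*

*(a) An FPT algorithm for (SDIPGC) on undirected graphs that upgrades at most $\mu N$ edges and reaches $\mathrm{OPT}/\nu$, for constants $\mu,\nu\ge1$ with $\mu\nu<2$.*

*(b) A constant-factor FPT approximation for (SDIPGC) on directed graphs.*

*Proof.* (a) Fix a positive integer $r$ such that $\xi=2/\nu-\mu(1+1/r)>0$. Let $2\le k\le|V_0|$, and let $h\ge1$ be the optimum of Densest $k$-Subgraph on $G_0$. We try all $h\le\binom k2$.

Put $a=rk$, $b=h$ and $N=(r+1)kh$. Closing the $k$ hubs and $h$ leaves of a densest subgraph shows that $\mathrm{OPT}\ge2h$.

The algorithm closes at most $\mu N/a=\mu(1+1/r)h$ leaves. By (8), its closed hubs span at least $\xi h$ edges of $G_0$. Their number $k'$ is at most $\mu N/b=\mu(r+1)k$.

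If $k'\le k$, add arbitrary vertices. Otherwise delete a vertex of minimum degree in the spanned subgraph until $k$ vertices remain. The fraction of edges that survive is at least

$$\frac{k(k-1)}{k'(k'-1)}\ge\frac1{2\mu^2(r+1)^2}.$$

This gives a constant ratio.

(b) Use an arc from $s$ to each hub with $w=0$ and $u=1$. Use arcs from both ends of $e$ to $t_e$ with $w=u=0$. Put $c\equiv1$, $K=1$ and $N=k$. The SRD then equals the number of edges of $G_0$ spanned by the hubs whose arcs are upgraded. $\square$

## 5 Conclusion and further research

SRD interdiction with cardinality constraint has a randomized constant-factor FPT approximation on all undirected graphs, under both the weighted $l_\infty$ norm and the weighted bottleneck Hamming distance. The loss can be placed on the SRD or on the number of edges. If $\mu$ is the factor on the number of edges and $\nu$ is the ratio, Corollary 1 achieves $\mu\nu\le7+\varepsilon$ for $\mu=1,\dots,7$. Theorem 3 shows that $\mu\nu<2$ is D$k$S-hard.

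The best constant between 2 and 7 remains open. The function $f$ in Theorem 1 is very large, so the algorithm is not practical, and a moderate dependence on $N$ would be of interest. It is also natural to ask whether planar networks admit ratio $1+\varepsilon$ with $N$ edges, and whether a constant ratio is possible for the total distance of arbitrary origin-destination pairs.
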